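\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\mcu}{\mathcal{U}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}

\title{Reconstructing pedigrees: what phased sequences determine under
generic crossover interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when two diploid pedigrees without selfing induce
the same distribution on phased extant sequences, in a
recombination-mutation model with crossover interference. Chiasmata form
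a stationary renewal process whose spacing density behaves like
$s^{\nu-1}$ near zero, where $\nu>1$ is irrational. This covers the
gamma model for almost every shape parameter. We show that, after the
removal of ancestors who connect no two extant sequences, two pedigrees
induce the same distribution if and only if they are related by two
explicit operations, called twists and exchanges. There is no restriction
on depth, inbreeding, overlap of generations or number of children, and
mutation may be absent. For pedigrees of bounded size, the theorem holds
for all $\nu\geq1$ outside a discrete set of rational numbers. The Poisson
case $\nu=1$ is not covered.
\end{abstract}

\section{Introduction}\label{intro}

In phylogenetics it is known precisely what unlimited sequence data
reveal. Under a nondegenerate Markov model, the distribution of states at
the leaves determines the tree, apart from its root and its vertices of
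degree 2 \cite{steel94,chang96}. Every method of tree inference relies on
a statement of this kind.

For pedigrees, the corresponding question asks how much of a family
history is recorded in the genomes of living individuals. It is harder for
two reasons. Recombination makes different sites follow different trees,
and the trees do not come with names for their internal vertices. Also,
some pedigrees are known to be indistinguishable, so an answer must include
a list of ambiguities and a proof that the list is complete. In this paper
we give such a list, for a model with crossover interference. We first
recall what was known.

\medskip
\noindent{\em Results of Donnelly and Kirkpatrick.}
Donnelly \cite{donnelly83} described inheritance along a chromosome as a
random walk on a hypercube with one coordinate for each meiosis. He
observed that certain cousin relationships cannot be told apart.
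Kirkpatrick \cite{kirkpatrick} studied identifiability through reduced
hidden Markov models, and gave an example with three observed individuals.

\medskip
\noindent{\em Results of Steel, Hein and Thatte.}
Combinatorial and stochastic reconstruction problems were posed in
\cite{sh06,thatte08,ts08}. Our starting point is the paper of Thatte
\cite{thatte13}, in which crossovers occur independently with probability
$p$ between adjacent sites. For pedigrees of equal size, he proved that
the distribution determines the number of spanning forest sequences of a
given type when $p$ is small enough. He left open whether it determines the
hypercube with its vertices labelled by their site pattern distributions,
and whether the pedigree can be recovered from that object. He also asked
for combinatorial invariants that agree exactly when the distributions
agree.

\medskip
\noindent{\em Results of Kim, Mossel, Ramnarayan and Turner.}
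In \cite{kmrt20}, most of a random monogamous pedigree is reconstructed
efficiently from independent blocks. That result assumes discrete
generations, large families, a large alphabet and logarithmic depth.

\medskip
None of these models includes crossover interference, the tendency of
chiasmata in one meiosis to keep apart. Interference is strong in humans,
and is commonly modelled by a renewal process with gamma spacings of shape
$\nu>1$ \cite{ms95,bw00}. It is known to affect the sharing of segments
between relatives \cite{caballero19}. We keep the founder distribution and
the mutation process of \cite{thatte13}, and let the chiasmata form a
renewal process whose spacing density behaves like $s^{\nu-1}$ near zero.

Our main result (Theorem~\ref{thm-main}) concerns phased sequences on
diploid pedigrees without selfing. For every irrational $\nu>1$, two
pedigrees are indistinguishable if and only if they differ by the following
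three changes:
\begin{enumerate}
\item adding or removing ancestors who connect no two extant sequences;
\item {\em twisting} a group of ancestors that is joined to the rest of the
pedigree by just two outgoing meioses;
\item {\em exchanging} two consecutive pieces of a single line of descent.
\end{enumerate}
Thus, in this model, the questions of \cite{thatte13} have a complete answer
for such pedigrees. For example, suppose that every ancestor has zero or two
parents, and that every founder has three lines of descent to the extant
sequences with no meiosis in common. Then the whole pedigree is determined
up to change~1, whatever happens in the intermediate generations. For
pedigrees of bounded size, only a discrete set of rational $\nu$ must be
excluded, so arbitrarily weak interference suffices. For the Poisson model
$\nu=1$ we prove only that the three changes preserve the distribution.

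The division of the proof into a probabilistic part and a combinatorial
part follows the plan proposed in \cite{thatte13}. The combinatorial part is
analogous to Whitney's 2-isomorphism theorem \cite{whitney33}, although it
does not use that theorem.

Section~\ref{sec-prelim} defines pedigrees, treks and the two operations.
Section~\ref{sec-model} describes the model, and
Section~\ref{sec-examples} gives examples. The main theorem and its
applications are proved in Section~\ref{sec-main}. We end with some open
questions. A short list of symbols follows the references.

\section{Pedigrees, lineages and treks}\label{sec-prelim}

We write $[n]:=\{1,\ldots,n\}$. Paths are directed unless stated otherwise.
A vertex counts as its own ancestor and descendant. An arc $k$ is
{\em above} an arc $g\neq k$, and $g$ is {\em below} $k$, if some path starts
with $k$ and ends with $g$.

\begin{defn}[{\bf Pedigrees}]
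A {\em pedigree} on a finite set $X$ is a finite directed acyclic graph
without parallel arcs whose set of vertices of out-degree 0 is $X$. The
elements of $X$ are the {\em extant sequences}, and the other vertices are
{\em individuals}. Each individual has two {\em slots}, and each element of
$X$ is itself one slot. Every arc enters one slot of its head, and no slot
is entered by two arcs. A {\em founder} is an individual with no incoming
arc. An isomorphism of pedigrees is a graph isomorphism that fixes $X$
pointwise.
\end{defn}

A slot holds one sequence. An arc is a meiosis, which recombines the two
sequences of its tail. The absence of parallel arcs excludes selfing. The
diploid pedigrees of \cite{thatte13} are of this form, with their vertices
as our slots. We also allow individuals with just one recorded parent. The
pairing of extant sequences into living individuals is known and is never
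used, so we omit it.

\begin{defn}[{\bf Lineages}]
Let $E$ be the set of arcs. For each $g\in E$, fix a bijection between
$\{0,1\}$ and the slots of the tail of $g$. In an {\em inheritance vector}
$x\in\{0,1\}^E$, the arc $g$ {\em selects} the slot given by its
{\em value} $x_g$. The {\em lineage} of a slot starts at that slot and
repeatedly moves to the slot selected by the entering arc, until it reaches
a slot that no arc enters. We put $f_{ab}(x):=1$ if the lineages of $a$ and
$b$ share a slot, and $f_{ab}(x):=0$ otherwise.
\end{defn}

We write $x^u$ and $x^{uv}$ for $x$ with the indicated coordinates changed,
and use the same notation for partial assignments.

\begin{defn}[{\bf Treks}]\label{def-trek}
Let $a,b$ be two distinct elements of $X$, or the two slots of one
individual. If $f_{ab}(x)=1$, restrict $x$ to the arcs that the two lineages
traverse before their first common slot. This partial assignment is a
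{\em trek} with {\em ends} $a,b$. Its arcs form two arc-disjoint paths, its
{\em sides}, from an individual, its {\em top}, to $a$ and $b$. The first
arcs of the sides are its {\em top pair}. A trek is {\em simple} if no two of
its arcs have the same tail, apart from the top pair.
\end{defn}

Conversely, two arc-disjoint paths from an individual to $a$ and $b$ carry
exactly two treks, which differ only on the top pair. Treks refine the paths
in Wright's formula for kinship \cite{wright22}; the name is borrowed from
graphical models \cite{std10}. Except in Section~\ref{sec-treks}, all treks
have their ends in $X$.

Two arcs are {\em independent} if they are the first arcs of two arc-disjoint
paths to $X$. A {\em junction} is an individual with two independent
outgoing arcs, that is, the top of some trek. A pedigree is {\em trimmed} if
all its founders are junctions. The {\em trim} of a pedigree is obtained by
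deleting all individuals that are not descendants of junctions. It is
trimmed, and has the same treks as the original pedigree.

\begin{lemma}\label{lem-basic}
The following hold in every pedigree.
\begin{enumerate}
\item[(a)] If $k$ and $l$ are independent, then every arc $g$ is independent
of $k$ or of $l$.
\item[(b)] Let a trek contain $g$, and let $g'\neq g$ have the same tail
as $g$ and not be independent of $g$. Then we obtain another trek by
replacing the part of its side that starts with $g$ by a suitable path that
starts with $g'$. The arc $g'$ selects the slot that $g$ selected, and the
rest of the trek is unchanged.
\item[(c)] If $R$ is a nonempty path from a junction, then some trek has a side
that starts with a nonempty final segment of $R$. Hence a pedigree is trimmed
if and only if every arc lies in a trek.
\item[(d)] If $k$ is above $g$ and every trek containing $g$ contains $k$,
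then $g$ and $k$ are on the same side of each such trek.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take arc-disjoint paths to $X$ that start with $k$ and $l$. Follow any path
from $g$ to $X$, and if it uses an arc of one of these two paths, continue
along the first one that it meets. The result is arc-disjoint from the other.

(b) In the same way, follow a path from $g'$ until it joins a side of the
trek or reaches $X$. It cannot join the side opposite to $g$, since $g$ and
$g'$ would then be independent.

(c) Let $J$ be the junction, $g$ the last arc of $R$, and $U$ the set of
ancestors of the tail of $g$. A path that leaves $U$ never returns. Two
arc-disjoint paths from $J$ to $X$ leave $U$ by independent arcs, and by (a)
one of these, say $k$, is independent of $g$. Take a path from $J$ to the tail of
$k$, and let $I$ be its last individual on $R$. The paths from $I$ through
$g$ and through $k$ extend to the sides of the required trek. In a trimmed
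pedigree every arc ends a path from a junction. Conversely, a founder with
an outgoing arc in a trek is the top of that trek.

(d) Suppose that they are on opposite sides of a trek, and let $S$ be the
part of the side of $k$ that follows $k$. Take a path $R$ from the head of $k$
to the tail of $g$, and let $I$ be its last individual on $S$. From $I$, one
path follows $S$, and another follows $R$ and then the side of $g$. They
carry a trek that contains $g$ but not $k$, a contradiction.
\end{proof}

We now define two operations on trimmed pedigrees.

\begin{defn}[{\bf Twists}]
Let $U$ be a set of individuals such that no arc enters $U$ and exactly two
arcs leave it. The {\em twist} at $U$ interchanges the slots entered by these
two arcs.
\end{defn}

\begin{defn}[{\bf Links and exchanges}]
An individual is {\em plain} if it has exactly one incoming arc and is not a
junction. Let $W(K,g)$ be the set of arcs on paths that start at an
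individual $K$ and end with an arc $g$. The tails of these arcs, other than
$K$, are its {\em inner} individuals. A nonempty set $W(K,g)$ is a {\em link}
if $K$ is plain and all arcs incident with inner individuals belong to
$W(K,g)$.

Let $W=W(K,h)$ and $W'=W(K',g)$ be links, where $K'$ is the head of $h$ and
$W'$ contains all arcs leaving $K'$. Their {\em exchange} reverses their
order. The arcs of $W$ that left $K$ now leave $K'$, the arcs of $W'$ that
left $K'$ now leave $K$, and the slots entered by $g$ and $h$ are
interchanged:
\[
K\xrightarrow{\;W\;}K'\xrightarrow{\;W'\;}s
\qquad\text{becomes}\qquad
K\xrightarrow{\;W'\;}K'\xrightarrow{\;W\;}s .
\]
When the tail of an arc moves, the value that selected the slot with an
entering arc continues to do so.
\end{defn}

\begin{lemma}\label{lem-moves}
Twists and exchanges turn trimmed pedigrees into trimmed pedigrees with the
same treks, with the same ends and top pairs. Each is undone by an operation
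of the same kind.
\end{lemma}

\begin{proof}
It is immediate from the definitions that neither creates a cycle or parallel
arcs. A twist does not affect a trek whose top is outside $U$. Every other trek
leaves $U$ by both arcs, and the twist only joins the upper halves of its
sides to the opposite lower halves.

In an exchange, $K'$ and the inner individuals are not junctions, before or
after, because all their paths to $X$ use a common arc. Of two arc-disjoint
paths from $K$ to $X$, at most one meets $W\cup W'$, so $K$ also remains
plain. A trek that meets $W\cup W'$ therefore does so on one side only. That
side enters $K$ and follows an arbitrary path through each link, and only the
order of the two paths changes. In both cases the result is trimmed by
Lemma~\ref{lem-basic}(c), and the operation can be repeated in reverse.
\end{proof}

We call two pedigrees {\em equivalent} if their trims can be made isomorphic
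by a sequence of twists and exchanges.

\section{Model RMI and the identifiability problem}\label{sec-model}

Fix a finite alphabet $\Sigma$ with $|\Sigma|\geq2$, a substitution probability
$\mu\in[0,1/|\Sigma|)$, a chromosome $[0,\ell]$ with $\ell>0$, and a probability
density $\varphi$ on $(0,\infty)$ with finite mean.

\medskip
\noindent{\em Model RMI (recombination and mutation with interference):}
Independently for each arc $g$, chiasmata form a stationary renewal process
with spacing density $\varphi$. The value $x_g(0)$ is uniform on $\{0,1\}$.
The value $x_g(t)$ is constant between chiasmata, and is resampled uniformly
at each chiasma (there is no chromatid interference). Given the inheritance
vectors at sites $t_0<\cdots<t_n$, the states at these sites are generated
independently, as follows. Slots that no arc enters receive independent
uniform states from $\Sigma$. Every other slot copies the state of the slot
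selected by its entering arc, changing it to each other state with
probability $\mu$. At each site we observe the resulting {\em character} in
$\Sigma^X$.

\medskip
Exponential $\varphi$ and equally spaced sites give Model R ($\mu=0$) and
Model RM ($\mu>0$) of \cite{thatte13}. We say that $\varphi$ has
{\em exponent} $\nu\geq1$ if
\[
\varphi(s)\sim c_0\,s^{\nu-1}\quad\text{as }s\to0,\qquad 0<c_0<\infty .
\]
The gamma density of shape $\nu$ has exponent $\nu$. Two pedigrees on $X$ are
{\em indistinguishable} if they give the same joint distribution of characters
at every finite set of sites.

\begin{problem}
Which pairs of pedigrees are indistinguishable under Model RMI?
\end{problem}

Let $\pi_x$ be the distribution of the character at a site with inheritance
vector $x$. We call the map $x\mapsto\pi_x$ the {\em labelled cube} of the
pedigree.

\begin{prop}\label{prop-easy}
Equivalent pedigrees are indistinguishable, for every $\varphi$ and $\mu$.
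\end{prop}

\begin{proof}
The mutation process is reversible and starts from its stationary
distribution. Hence $\pi_x$ depends only on the undirected forest of slots
spanned by $X$ under $x$. This forest is determined by the distances between its
leaves \cite{zar65}. The distance from $a$ to $b$ is the number of arcs in the
trek with ends $a,b$ that $x$ extends, and is infinite if there is no such trek.
So the treks determine the labelled cube, and coordinates in no trek have no
effect on it. The processes $x_g(t)$ are independent, identically distributed
and symmetric in the two values. The claim now follows from
Lemma~\ref{lem-moves}.
\end{proof}

\section{Analysis of some examples}\label{sec-examples}

\noindent{\em Cousins.}
Let a founder be joined to $a$ and $b$ by otherwise disjoint paths of lengths
$i\geq2$ and $j\geq1$. Twisting at the founder together with its child on the first
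path gives lengths $i-1$ and $j+1$. This is Donnelly's example
\cite{donnelly83}.

\medskip
\noindent{\em An exchange in discrete generations.}
Let a founder have a child $K$, who has children $B$ and $C$. Let $B$ and $C$
have a child $D$, let $D$ have a child $K'$, and let $K'$ transmit the extant
sequence $a$. Join the founder to $b$ by a separate path of length 5. The five
arcs between $K$ and $K'$ form a link, and so does the arc from $K'$ to $a$.
Their exchange moves the mating of half siblings one generation later. So the date
of this mating cannot be inferred, even with the help of mutations.

\medskip
\noindent{\em A twist in discrete generations.}
Let two founders have six children $C_1,C_2,D_1,\ldots,D_4$. Let $A$ be the
child of two children of the couple $(C_1,C_2)$. Let $B$ be the child of a
child of $(D_1,D_2)$ and a child of $(D_3,D_4)$. Take a disjoint copy of this
family, with $A'$ and $B'$ in the roles of $A$ and $B$. Let two living
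individuals have parents $(A,A')$ and $(B,B')$. Twisting at the copy changes
their parents to $(A,B')$ and $(B,A')$. Before the twist they have 4 and 8
great-grandparents, and after it they have 6 each. Every meiosis lies in a simple trek,
and sexes can be assigned consistently. Thus the identifiability of
discrete-generation pedigrees without superfluous meioses, asserted in
\cite[Theorem~3]{kirkpatrick}, needs a further hypothesis.

\section{Reconstructing pedigrees under Model RMI}\label{sec-main}

\subsection{A sketch of the ideas used to prove Theorem~\ref{thm-main}}

For a pedigree with $e$ arcs, the probability of an alignment is a homogeneous
polynomial of degree $e$ in the recombination probabilities of one meiosis.
With enough sites, the coefficients of these polynomials determine the labelled
cube. Without interference, the recombination probabilities satisfy many
algebraic relations, and the coefficients cannot be read off. Indeed, a
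general labelled cube is not determined by the labels seen along a random walk
\cite{gg17}. We show that an irrational exponent destroys all of these
relations.

The labelled cube gives the Boolean functions $f_{ab}$. We recover the treks
from them by examining inheritance vectors at which every arc of a trek
matters. This is the step that uses the absence of selfing. Finally we compare two
pedigrees with the same treks, working upwards from $X$. We show that the
first disagreement can always be removed by one twist or one exchange.

\subsection{Algebraic independence of chiasma probabilities}

For $t=(t_0<\cdots<t_n)$ and a nonempty set $S=\{i_1<\cdots<i_k\}\subseteq[n]$,
let $b_S(t)$ be the probability that a given meiosis has a chiasma in
$(t_{i-1},t_i)$ for every $i\in S$. We shall compare it with
\[
H_S(t):=\int\prod_{j=1}^{k-1}(y_{j+1}-y_j)^{\nu-1}\,dy_1\cdots dy_k,
\qquad y_j\in(t_{i_j-1},t_{i_j}).
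\]

We need two known results on iterated integrals. Let $\ff\supseteq\cc$ be a
field of germs of meromorphic functions at a point $z_0$, closed under
differentiation, and let $\ff':=\{f':f\in\ff\}$. Let $\mcu\subseteq\ff$ be a
totally ordered set of germs that are holomorphic at $z_0$. For words in the
alphabet $\mcu$, define
\[
\langle\,\rangle:=1,\qquad
\langle\eta_1\cdots\eta_m\rangle(z):=
\int_{z_0}^z\eta_1\,\langle\eta_2\cdots\eta_m\rangle .
\]
A {\em Lyndon word} is a nonempty word that is lexicographically smaller than
all its nontrivial rotations. Every nonempty word with strictly increasing
letters is one.

\begin{thm}[\cite{ddms11,radford79}]\label{thm-iter}
Suppose that $\mcu$ is linearly independent over $\cc$ modulo $\ff'$. Then the
iterated integrals are linearly independent over $\ff$. Their $\ff$-span is a
ring graded by word length, and it is the polynomial ring over $\ff$ freely
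generated by the integrals of Lyndon words.
\end{thm}

The linear independence is Theorem~1 of \cite{ddms11}. Iterated integrals
multiply by the shuffle product, so the rest is Radford's theorem that Lyndon
words freely generate the shuffle algebra in characteristic zero.

\begin{prop}\label{prop-indep}
If $\nu>1$ is irrational, then the $2^n-1$ functions $H_S$ are algebraically
independent over $\cc$.
\end{prop}

\begin{proof}
Fix $t_0,\ldots,t_{n-1}$ and put $z:=t_n$. By induction on $n$, it suffices to
show that the functions $H_{T\cup\{n\}}(z)$, $T\subseteq[n-1]$, are
algebraically independent over $\cc$. We work with germs at a real point
$z_0>t_{n-1}$.

\medskip
\noindent{\em The field.}
Let $\ff$ be generated over $\cc$ by $z$ and the functions $(z-t_c)^\nu$,
$0\leq c<n$. Analytic continuation around $t_c$ is an automorphism $\sigma_c$
of $\ff$ that commutes with differentiation. It multiplies $(z-t_c)^\nu$ by
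$e^{2\pi i\nu}$, which is not a root of unity, and fixes the other generators.
Distinct monomials in the $(z-t_c)^\nu$ are joint eigenvectors with distinct
tuples of eigenvalues. So the $n+1$ generators are algebraically independent. It
follows that the $n$ elements
\begin{equation}\label{eq-short}
H_{\{n\}}=z-t_{n-1},\qquad
H_{\{j,n\}}=\frac{(z-t_{j-1})^{\nu+1}-(z-t_j)^{\nu+1}}{\nu(\nu+1)}+\text{const},
\end{equation}
of $\ff$, where $j\in[n-1]$, are algebraically independent. It remains to prove
that the functions with $|T|\geq2$ are algebraically independent over $\ff$.

\medskip
\noindent{\em The alphabet.}
Let $a<c$, and let $p,q\in\zz+\nu\zz$ be such that $p,q,p+q\notin\zz$. Write
$\omega(p,q)$ for the class of $(z-t_a)^p(z-t_c)^q$ in $\ff/\ff'$. The integral of
this function over a Pochhammer loop about $t_a$ and $t_c$ is a nonzero
multiple of
\[
(1-e^{2\pi ip})(1-e^{2\pi iq})\,
\frac{\Gamma(p+1)\Gamma(q+1)}{\Gamma(p+q+2)}\neq0 .
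\]
The loop is a commutator, so every element of $\ff$ returns to itself along
it. Hence $\omega(p,q)\neq0$. We also have
\begin{gather*}
(p+1)\,\omega(p,q+1)+(q+1)\,\omega(p+1,q)=0,\\
\omega(p+1,q)-\omega(p,q+1)=(t_c-t_a)\,\omega(p,q).
\end{gather*}
Thus integer shifts of $p$ and $q$ only multiply $\omega(p,q)$ by nonzero constants.
Put
\[
\eta(a,c,l):=(z-t_a)^{-(l+1)\nu}(z-t_c)^{l\nu},
\qquad 0\leq a<c<n,\quad l=1,2,\ldots
\]
Their classes are nonzero joint eigenvectors of the $\sigma_c$ with distinct
tuples of eigenvalues, so they are linearly independent. Let $\ff_0$ be the ring
of elements of $\ff$ that are holomorphic at $z_0$. Extend the $\eta(a,c,l)$ to
a set $\mcu\subseteq\ff_0$ that gives a basis of the image of $\ff_0$ in
$\ff/\ff'$. Order $\mcu$ so that $\eta(a,c,l)<\eta(a',c',l')$ whenever $a<a'$.

Let $\mcl_m$ be the $\ff_0$-span of the iterated integrals of length at most
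$m$, with $\mcl_{-1}:=0$. Any $f\in\ff_0$ can be written as
$\sum_\eta\lambda_\eta\eta+f_0'$ with $\lambda_\eta\in\cc$ and $f_0\in\ff_0$.
Integration by parts and induction on $m$ show that primitives of elements of
$\mcl_m$ lie in $\mcl_{m+1}$, and that
\begin{equation}\label{eq-parts}
\int f\,\langle\eta_1\cdots\eta_m\rangle\equiv
\sum_\eta\lambda_\eta\langle\eta\,\eta_1\cdots\eta_m\rangle
\pmod{\mcl_m}.
\end{equation}

\medskip
\noindent{\em A differential equation.}
For $\alpha>0$, let $R_c^\alpha\psi(z):=\int_{t_c}^z(z-y)^{\alpha-1}\psi(y)\,dy$.
Consider
\begin{equation}\label{eq-F}
F=R_{c_r}^{\alpha_r}\cdots R_{c_2}^{\alpha_2}(z-t_{c_1})^{\alpha_1},
\qquad c_1<\cdots<c_r,
\end{equation}
where all $\alpha_i\in\zz+\nu\zz$, and $\alpha_i>0$ for $i\geq2$. Put
$A:=\sum\alpha_i$ and $\theta:=(z-t_{c_1})\,d/dz$. For $\psi$ smooth on
$[t_c,\infty)$, the substitutions $y=z-u$ and $y=t_c+(z-t_c)u$ give
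\begin{align*}
(R_c^\alpha\psi)'&=R_c^\alpha\psi'+\psi(t_c)(z-t_c)^{\alpha-1},\\
(z-t_c)(R_c^\alpha\psi)'&=R_c^\alpha\bigl((z-t_c)\psi'+\alpha\psi\bigr).
\end{align*}
Hence $\theta R_c^\alpha\psi=R_c^\alpha(\theta+\alpha)\psi+
(t_c-t_{c_1})\psi(t_c)(z-t_c)^{\alpha-1}$. Applying this repeatedly, we obtain
\begin{equation}\label{eq-ode}
\bigl((z-t_{c_1})^{-A}F\bigr)'=(z-t_{c_1})^{-A-1}\sum_{m=2}^r\kappa_m\,
R_{c_r}^{\alpha_r}\cdots R_{c_{m+1}}^{\alpha_{m+1}}(z-t_{c_m})^{\alpha_m-1},
\end{equation}
with constants $\kappa_m>0$. The function in the $m$-th summand has the form
(\ref{eq-F}), with $r-m+1$ in place of $r$. By induction, $F\in\mcl_{r-1}$. If
all $\alpha_i\in\nu+\zz$, then the same induction, using (\ref{eq-parts}) on the
summand $m=2$, gives
\begin{equation}\label{eq-top}
F\equiv\lambda\,(z-t_{c_1})^{A}\,\langle\xi(\mathbf c)\rangle
\pmod{\mcl_{r-2}},\qquad\lambda\in\cc\setminus\{0\},
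\end{equation}
where $\mathbf c=(c_1,\ldots,c_r)$ and
\[
\xi(\mathbf c):=\eta(c_1,c_2,r-1)\,\eta(c_2,c_3,r-2)\cdots\eta(c_{r-1},c_r,1).
\]
For $r\geq2$, this is a Lyndon word, and it determines $\mathbf c$.

\medskip
\noindent{\em Triangularity.}
Let $T=\{j_1<\cdots<j_r\}$ with $r\geq2$. Integrate in $H_{T\cup\{n\}}$ over
$y_1,y_2,\ldots$ in turn. The integration over $y_i$, for $i\leq r$, is the
operator $R^\nu_{j_i-1}-R^\nu_{j_i}$, and the last integration takes a
primitive. Therefore
\[
H_{T\cup\{n\}}=\text{const}+\frac1\nu\sum_{c_i\in\{j_i-1,\,j_i\}}
\pm\,R_{c_r}^{\nu+1}R_{c_{r-1}}^{\nu}\cdots R_{c_1}^{\nu}1 .
\]
Each sequence $\mathbf c$ in this sum is weakly increasing. Since
$R_c^\alpha R_c^\beta$ is a constant multiple of $R_c^{\alpha+\beta}$, the terms
with a repeated index lie in $\mcl_{r-2}$. The other terms are described by
(\ref{eq-top}). So the highest homogeneous component of $H_{T\cup\{n\}}$ is an
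$\ff$-linear combination of the $\langle\xi(\mathbf c)\rangle$ with
$c_i\leq j_i$ for all $i$, and $\mathbf c=(j_1,\ldots,j_r)$ has a nonzero
coefficient. As $T$ varies, these components are linearly independent linear
forms in the free generators of Theorem~\ref{thm-iter}. They are therefore
algebraically independent over $\ff$. The same holds for the functions
$H_{T\cup\{n\}}$, as we see by taking the highest homogeneous part of a
supposed relation.
\end{proof}

For $e\geq1$, put $n(e):=2^{e+1}e!$. Let $B_e$ be the set of $\nu\geq1$ for
which the functions $H_S$, $\emptyset\neq S\subseteq[n(e)]$, satisfy a nonzero
polynomial relation of degree at most $e$.

\begin{cor}\label{cor-b}
The set $B_e$ consists of rational numbers, and has only finitely many points
in each bounded interval. If $\varphi$ has exponent $\nu\notin B_e$ and
$n=n(e)$, then no nonzero polynomial of degree at most $e$ vanishes at
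$(b_S(t))_S$ for all $0\leq t_0<\cdots<t_n\leq\ell$.
\end{cor}

\begin{proof}
Rationality is Proposition~\ref{prop-indep}. Let $M_1,\ldots,M_N$ be the
monomials of degree at most $e$ in the $H_S$. For one irrational $\nu$, choose
points $t^1,\ldots,t^N$ with $\det(M_i(t^j))\neq0$. This determinant is
holomorphic for $\operatorname{Re}\nu>0$ and vanishes on $B_e$. So $B_e$ has no
accumulation point.

Let $1/\lambda$ be the mean of $\varphi$, and let $k=|S|$. In a window of length
$O(\epsilon)$, the density of having exactly the chiasmata $y_1<\cdots<y_k$ is
$(1+o(1))\lambda\prod_j\varphi(y_{j+1}-y_j)$, uniformly as $\epsilon\to0$. The
probability of having more than $k$ chiasmata is $O(\epsilon^{1+k\nu})$. Thus
\[
b_S(\epsilon t)=\lambda c_0^{k-1}\epsilon^{1+(k-1)\nu}\bigl(H_S(t)+o(1)\bigr).
\]
Both $b_S$ and $H_S$ are invariant under translations. Substitute $\epsilon t$ in
a relation among the $b_S$, divide by the least power of $\epsilon$ that occurs
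in its monomials, and let $\epsilon\to0$. This gives a nonzero relation of
degree at most $e$ among the $H_S$, contrary to $\nu\notin B_e$.
\end{proof}

\subsection{Identifying the labelled cube}

Let $G_e$ be the automorphism group of the cube $\{0,1\}^e$. It has order
$2^ee!$, and acts by permuting coordinates and interchanging values. The next
result does not assume that the labels come from a pedigree.

\begin{thm}\label{thm-cube}
Let $\pi$ and $\pi'$ assign to each $x\in\{0,1\}^e$ a probability distribution
on a fixed finite set. Let $x(t)$ evolve as in Model RMI, with exponent
$\nu\notin B_e$. Suppose that conditionally independent observations drawn
from $\pi_{x(t_i)}$ have the same joint distribution as those drawn from
$\pi'_{x(t_i)}$, for every finite set of sites. Then $\pi'=\pi\circ\gamma$ for
some $\gamma\in G_e$.
\end{thm}

\begin{proof}
Take $n=n(e)$, and add values modulo 2. For $\rho\in\{0,1\}^n$, let $q_\rho$ be
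the probability that one coordinate satisfies $x_g(t_i)=x_g(t_0)+\rho_i$ for
all $i\in[n]$. Put $\rho_0:=0$ and $b_\emptyset:=1$. For $S\subseteq[n]$,
\[
\sum_\rho q_\rho\prod_{i\in S}(-1)^{\rho_i+\rho_{i-1}}
=\sum_{T\subseteq S}(-1)^{|T|}b_T,
\]
since both sides equal the probability that no interval indexed by $S$ contains
a chiasma. These equations define an affine bijection between the vectors
$(b_S)_{S\neq\emptyset}$ and the hyperplane $\sum q_\rho=1$.

The probability of observing $C_1,\ldots,C_n$ at $t_1,\ldots,t_n$ is
\[
2^{-e}\sum_{x,d_1,\ldots,d_n\in\{0,1\}^e}\;
\prod_{g=1}^e q_{(d_1(g),\ldots,d_n(g))}\prod_{i=1}^n\pi_{x+d_i}(C_i).
\]
This is a homogeneous polynomial of degree $e$ in the $q_\rho$. By
Corollary~\ref{cor-b}, it agrees with the polynomial for $\pi'$ on the whole
hyperplane. By homogeneity the two polynomials are identical. Two tuples
$(d_1,\ldots,d_n)$ give the same monomial exactly when they differ by a
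permutation of the $e$ coordinates. Comparing coefficients therefore gives
\[
\sum_{\gamma\in G_e}\prod_{i=1}^n\pi_{\gamma(d_i)}(C_i)
=\sum_{\gamma\in G_e}\prod_{i=1}^n\pi'_{\gamma(d_i)}(C_i)
\]
for all $d_i$ and $C_i$. Summing over $C_i$ removes the $i$-th factor. Hence every
polynomial of degree at most $n$ in the entries of a labelling has the same
average over the orbit of $\pi$ as over the orbit of $\pi'$. The two orbits
contain at most $n$ points together. So some polynomial of degree less than $n$ is 1 at
$\pi$ and 0 at all the other points. It follows that $\pi$ lies in the orbit of
$\pi'$.
\end{proof}

\subsection{From the labelled cube to the treks}\label{sec-treks}

In this subsection, the ends $a,b$ may be of either kind allowed in
Definition~\ref{def-trek}. The cube may have additional coordinates that are not
arcs of the pedigree.

\begin{lemma}\label{lem-point}
Let $\tau$ be a simple trek with ends $a,b$ and top pair $\{u,w\}$, and let
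$f:=f_{ab}$. There is a vector $x$ extending $\tau$ such that
\begin{enumerate}
\item[(i)] $f(x^v)=0$ for every $v$ in $\tau$;
\item[(ii)] $f(x^{uv})=0$ for every $v$ not in $\tau$.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(iii)] if $v\neq v'$ are in $\tau$ and $\{v,v'\}\neq\{u,w\}$, then $f$
vanishes at some extension of $\tau^{vv'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ be the top, $s_0$ the slot selected by $u$ and $w$, and $s_1$ the other
slot of $I$. We can choose lineages for $s_0$ and $s_1$ that visit no common
individual except $I$. Indeed, arcs entering these two slots have different
tails. Suppose that the lineages have reached distinct individuals $A$ and $B$,
named so that $A$ is not an ancestor of $B$. Send the lineage at $A$ through a
slot that is not entered by an arc from $B$; there is one, as there are no
parallel arcs. Repeat this until one lineage ends, and continue the other
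arbitrarily.

Colour red the slots on $\tau$ and on the lineage of $s_0$. Colour blue the slots
on the lineage of $s_1$. We need only consider individuals from which a nonempty
path leads into $a$ or $b$. Each of them, except $I$, has at most one coloured slot.
Let every arc that has no value yet select an uncoloured slot, or $s_1$ if its
tail is $I$. This defines $x$. Under $x$, a lineage that is at a slot which is not
red never reaches a red slot.

Changing an arc of $\tau$ sends one lineage off the red slots, while the other
stays on them. This proves (i). Under $x^u$, one lineage is blue from $I$ onwards
and the other is red. Changing an arc outside $\tau$ either has no effect on
them, or sends one to an uncoloured slot of a proper ancestor of $I$, after which it
stays uncoloured. This proves (ii).

For (iii), if $v$ and $v'$ are on the same side, then the upper one is not used
once the lower one is changed, and (i) applies. Otherwise their tails are
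distinct. We may assume that the tail of $v$ is not an ancestor of the tail of
$v'$, and that $v'$ is on the side of $b$. Let $\Lambda$ be the lineage of $b$
under $x^{v'}$. It does not visit the tail of $v$, and it has no red slot after
traversing $v'$. Extend $\tau^{vv'}$ by keeping the values of the arcs traversed
by $\Lambda$, and letting every other arc outside $\tau$ select a slot outside
$\Lambda$. This is possible because $\Lambda$ contains at most one slot of each
individual. Now every arc not traversed by $\Lambda$, including those of $\tau$,
selects a slot outside $\Lambda$. So the lineage of $a$ avoids $\Lambda$.
\end{proof}

\begin{prop}\label{prop-treks}
Let the arcs of pedigrees $P$ and $Q$ be coordinates of a common cube, and
suppose that $f^P_{ab}=f^Q_{a'b'}$. Then the treks of $P$ with ends $a,b$ are the
treks of $Q$ with ends $a',b'$, and they have the same top pairs.
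\end{prop}

\begin{proof}
Call the common function $f$. First let $\tau$ be a simple trek of $P$ with top
pair $\{u,w\}$, and take $x$ as in Lemma~\ref{lem-point}. Since $f(x)=1$, the
vector $x$ extends a trek $\tau'$ of $Q$. By (i), $\tau'$ extends $\tau$. Let $J$
be the top of $\tau'$ and $\{u',w'\}$ its top pair. Let $U$ be the set of slots
of ancestors of $J$ in $Q$. No arc of $\tau'$ enters a slot of $U$.

Say that a vector {\em merges early} if its two lineages in $Q$ share a slot
outside $U$, or first reach $U$ at the same slot. We claim that every extension of
$\tau$ merges early. Otherwise, since $f=1$ there, the lineages first reach $U$ at
distinct slots. The lineage of one of these slots does not contain the other.
Keep that lineage, and let every other arc that enters a slot of $U$ select a slot
outside it. This gives an extension of $\tau$ with $f=0$, which is impossible.

The vectors $x^{u'}$ and $x^{w'}$ do not merge early, so $u'$ and $w'$ are in
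$\tau$. Changing the values of all arcs leaving $J$ preserves early merging. Hence
$f=1$ at every extension of $\tau^{u'w'}$, and (iii) gives $\{u',w'\}=\{u,w\}$.

If $\tau'$ were not simple, it would have two arcs with a common tail other than
$J$. Changing one of them, say $v$, makes the lineages meet at that tail, whatever
the value of $u$. Then $f(x^v)=f(x^{uv})=1$, contrary to (i) or (ii). So $\tau'$
is simple. Since $f=1$ at every extension of $\tau$, statement (i) for $\tau'$ in $Q$
shows that every arc of $\tau'$ is in $\tau$. Thus $\tau'=\tau$.

For a trek $\sigma$ of $P$ that is not simple, we use induction on its number of
arcs, for all choices of ends at once. Let $I$ be the lowest individual that is the
tail of two arcs of $\sigma$. The part of $\sigma$ below $I$ is $\tau^u$, where
$\tau$ is a simple trek with top $I$ and $u$ is in its top pair. The rest of
$\sigma$ is a shorter trek whose ends are the slots of $I$. We know that $\tau$
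is a trek of $Q$ with the same top pair; let $J$ be its top there. Restricting
$f$ to the extensions of $\tau^u$ gives both the function $f^P$ for the two slots of $I$
and the function $f^Q$ for the two slots of $J$. These functions involve no arc of
$\tau$, so they are equal. By induction the rest of $\sigma$ is a trek of $Q$ whose
ends are the slots of $J$, with the same top pair. Hence $\sigma$ is a trek of $Q$
with the same top pair. The converse follows by symmetry.
\end{proof}

\subsection{From the treks to the pedigree}

All treks again have their ends in $X$. The first two lemmas find twists and links
in a trimmed pedigree.

\begin{lemma}\label{lem-twist}
Let $g\neq h$ be arcs of a trimmed pedigree that lie in exactly the same treks,
with neither above the other. Then a twist interchanges the slots that they enter.
\end{lemma}

\begin{proof}
Let $U$ be the set of ancestors of the tails of $g$ and $h$. No arc enters $U$,
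and $g$ and $h$ leave it. They are independent, since they lie on opposite sides
of a trek. If two independent arcs leave $U$ and their tails have a common ancestor,
then they lie in a trek that contains no other arc leaving $U$; we may take a lowest
common ancestor as its top.

Suppose that a third arc $k$ leaves $U$. Let $J$ be a founder that is an ancestor
of the tail of $k$. As $J\in U$, we may assume that $J$ is an ancestor of the tail
of $g$. Two arc-disjoint paths from $J$ to $X$ leave $U$ by independent arcs, and one of
these, say $l$, is independent of $g$. The resulting trek through $g$ and $l$
contains $h$, so $l=h$. Thus $J$ is an ancestor of the tails of all of $g,h,k$.
By Lemma~\ref{lem-basic}(a), $k$ is independent of $g$ or of $h$. This gives a trek
that contains just one of $g$ and $h$, a contradiction.
\end{proof}

\begin{lemma}\label{lem-link}
In a trimmed pedigree, let $k$ be above $g$, and suppose that every trek containing
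$g$ contains $k$. Let $K$ be the head of $k$, and let $W:=W(K,g)$.
\begin{enumerate}
\item[(a)] The individual $K$ is plain, no arc of $W$ is in a top pair, and every
side of a trek that meets $W$ contains $k$.
\item[(b)] If every trek that meets $W$ contains $g$, then $W$ is a link.
\item[(c)] If every trek containing $k$ contains $g$, then $W$ is a link and
contains all arcs leaving $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-basic}(c) and (d), every path from a junction that ends with
$g$ contains $k$. So no tail of an arc of $W$ is a junction. Let $l$ enter such a
tail. Extend $l$ backwards to a founder and forwards through $W$ to $g$. This path
contains $k$, so $l=k$ or $l\in W$. Thus $k$ is the only arc entering $K$, and all arcs
entering inner individuals are in $W$. This proves (a).

Now let $l$ enter $C$, where $C$ is $K$ or an inner individual, and suppose that
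every trek containing $l$ contains $g$. We claim that all arcs leaving $C$ are in
$W$. Suppose that $g'\notin W$ leaves $C$. Since $C$ is not a junction,
Lemma~\ref{lem-basic}(b) and (c) give a trek in which $l$ is followed by $g'$.
That side contains $k$ but not $g$. The other side cannot contain $g$, as it would
then also contain $k$. This contradiction proves the claim, and (b) follows. In (c),
every trek that meets $W$ contains $k$ and hence $g$. So the claim applies both to the
inner individuals and to $K$.
\end{proof}

\begin{prop}\label{prop-whitney}
Let $P$ and $Q$ be trimmed pedigrees on $X$ with the same set $E$ of arcs and the
same treks, with the same ends and top pairs. Then $P$ and $Q$ are equivalent.
\end{prop}

\begin{proof}
The {\em address} of a slot of an individual is the set of pairs $(g,i)$ such that
the arc $g$ with value $i$ selects that slot. The address of an element of $X$ is
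the element itself. Call $M\subseteq E$ {\em matched} if, for every $g\in M$, the
slot entered by $g$ has the same address in $P$ and $Q$, and all arcs occurring in
this address belong to $M$. Then all arcs below an arc of $M$ are in $M$, and the
paths from it to $X$ are the same in both pedigrees.

The empty set is matched. We show that a matched set $M\neq E$ can be enlarged after
at most one operation on $P$ or $Q$. By Lemma~\ref{lem-moves}, the operations preserve
our hypotheses. When $M=E$, Step~2 below shows that the pedigrees are isomorphic.

\medskip
\noindent{\em Step 1: If $g,g'\in M$ have the same tail in $P$, then they have the
same tail in $Q$, and the same pairs of their values select a common slot.}

It suffices to find one pair of values that selects a common slot in both
pedigrees. If $g$ and $g'$ are independent, then they are the top pair of a trek,
which provides such values. Otherwise take a trek $\tau$ containing $g$, and reroute
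it through $g'$ by Lemma~\ref{lem-basic}(b) to get $\tau'$. Let $b$ be the end of
the unchanged side. Deleting the path that starts with $g$ from $\tau$, and the path
that starts with $g'$ from $\tau'$, leaves the same partial assignment. A trek is an
undirected path of slots between its ends, and the deleted paths are the same in
$Q$ as in $P$. So in $Q$ the remainder is an undirected path from $b$ to the slot
selected by $g$ in $\tau$, and also to the slot selected by $g'$ in $\tau'$. These
slots therefore coincide.

\medskip
\noindent{\em Step 2: If all arcs leaving an individual $I$ of $P$ are in $M$, then
$Q$ has an individual whose slots have the same addresses as those of $I$.}

Let $D$ be the set of these arcs. By Step~1 they have a common tail $I'$ in $Q$,
and we must show that no other arc leaves $I'$. Suppose that $g'\notin D$ does. It is not
independent in $Q$ of any arc of $D$, since the two would form a top pair and so
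would have the same tail in $P$. By Lemma~\ref{lem-basic}(a), no two arcs of $D$
form a top pair. Thus $I$ is not a junction, and some arc $k$ enters $I$ in $P$.
We have $k\notin M$, as otherwise the addresses would agree. A trek containing $k$
contains exactly one arc of $D$. Reroute it in $Q$ through $g'$. Only arcs of $M$
are removed, so the new trek contains $k$ and no arc of $D$. This is impossible
in $P$.

\medskip
\noindent{\em Step 3: Enlarging $M$.}

Choose $g\notin M$ such that all arcs below it in $P$ are in $M$. Let $s$ be the
slot that it enters in $P$. By Step~2, there is a slot with the same address in $Q$,
which we also call $s$. In either pedigree, a trek contains an arc entering $s$ if
and only if it has $s$ as an end or contains exactly one pair from the address of
$s$. Hence some arc $h$ enters $s$ in $Q$, and $g$ and $h$ lie in exactly the same
treks. If $h=g$, we add it to $M$.

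Suppose that $h\neq g$. Then $h\notin M$, so $h$ is not below $g$ in $P$, and $g$ is
not below $h$ in $Q$. If $h$ is not above $g$ in $P$, then Lemma~\ref{lem-twist}
gives a twist of $P$ after which $h$ enters $s$. It changes no addresses, so
$M\cup\{h\}$ is then matched. The case in which $g$ is not above $h$ in $Q$ is symmetric.

\medskip
\noindent{\em Step 4: The remaining case, where $h$ is above $g$ in $P$ and $g$ is
above $h$ in $Q$.}

By Lemma~\ref{lem-link}(c), the paths in $Q$ that start at the head of $g$ and end
with $h$ form a link $Z$. Using also part (a) of that lemma, we obtain three
properties of $Z$. They refer only to treks, so they hold in $P$ too.
\begin{enumerate}
\item[(Z1)] We have $h\in Z$, and every trek that meets $Z$ contains $h$.
\item[(Z2)] No arc of $Z$ is in a top pair.
\item[(Z3)] If treks $\tau$ and $\tau'$ contain $h$, then the assignment that agrees
with $\tau$ on $Z$ and with $\tau'$ outside $Z$ is a trek.
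\end{enumerate}

We now work in $P$. Given a trek $\tau$ containing $h$, go up its side from $h$, and
let $k(\tau)$ be the first arc that is not in $Z$. It exists by (Z2). We claim that
every trek $\tau'$ containing $h$ contains $k(\tau)$. The trek given by (Z3) contains
the arc that follows $k(\tau)$ in $\tau$, with the same value. By (Z2) this arc is not in
its top pair, so that trek contains $k(\tau)$. As $k(\tau)\notin Z$, the claim follows.

By Lemma~\ref{lem-basic}(d), both $k(\tau)$ and $k(\tau')$ lie above $h$ on its side
in both treks. By their definition they are equal. Call this common arc $k$, let $K$
be its head, and put $W:=W(K,h)$. By Lemma~\ref{lem-link}(a), the side of $\tau$
opposite to $h$ avoids $W$. So every path from $K$ ending with $h$ can be substituted
into $\tau$ to give a trek. By the definition of $k$, all these paths lie in $Z$.
Thus $W\subseteq Z$, and $W$ is a link by (Z1) and Lemma~\ref{lem-link}(b).

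Let $K'$ be the head of $h$ in $P$. By Lemma~\ref{lem-link}(c), $W':=W(K',g)$ is a
link that contains all arcs leaving $K'$. After the exchange of $W$ and $W'$, the arc
$h$ enters $s$. Every arc of these links, and the arc $k$, is equal to $g$ or above it, and
so is not in $M$. Only the addresses of slots of $K$ and $K'$ change. Hence
$M\cup\{h\}$ is matched.
\end{proof}

\subsection{The main result}

\begin{thm}\label{thm-main}
Consider Model RMI with $|\Sigma|\geq2$, $\mu\in[0,1/|\Sigma|)$, $\ell>0$, and a
spacing density of exponent $\nu$. If $\nu>1$ is irrational, then two pedigrees on
$X$ are indistinguishable if and only if their trims can be made isomorphic by twists
and exchanges.

For pedigrees whose trims have at most $e$ arcs, the same holds for every $\nu\geq1$
outside $B_e$, which is a set of rational numbers with only finitely many points in each
bounded interval.
\end{thm}

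\begin{proof}
By Corollary~\ref{cor-b}, it suffices to prove the second statement. One direction is
Proposition~\ref{prop-easy}. Conversely, let $P$ and $Q$ be indistinguishable. By the
same proposition we may replace them by their trims. Add coordinates that have no
effect, so that both labelled cubes have dimension $e$. By Theorem~\ref{thm-cube}, we
can rename the coordinates and values for $Q$ so that the two labelled cubes are equal.

Let $a\neq b$ be in $X$. Under $\pi_x$, the probability that $a$ and $b$ have the same
state is $1/|\Sigma|$ if $f_{ab}(x)=0$. If $x$ extends a trek with ends $a,b$ and $d$
arcs, it is
\[
\frac1{|\Sigma|}+\Bigl(1-\frac1{|\Sigma|}\Bigr)(1-|\Sigma|\mu)^d>\frac1{|\Sigma|}.
\]
Hence $f^P_{ab}=f^Q_{ab}$. By Proposition~\ref{prop-treks}, the pedigrees have the same
treks, with the same ends and top pairs. By Lemma~\ref{lem-basic}(c) they have the same
arcs, and Proposition~\ref{prop-whitney} completes the proof.
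\end{proof}

\subsection{Applications}

The equivalence in Theorem~\ref{thm-main} does not involve $\Sigma$, $\mu$ or $\ell$.
So, for irrational exponents, two states and no mutation on a short chromosome
distinguish all pedigrees that can be distinguished at all in this model. The theorem
also applies when $X$ consists of the two sequences of a single person. Our first
corollary gives a simple condition under which no operation is possible.

\begin{cor}\label{cor-rigid}
Let $\nu>1$ be irrational. Suppose that every individual of $P$ has zero or two
parents, and that every founder has three arc-disjoint paths to $X$. Then a pedigree is
indistinguishable from $P$ if and only if its trim is isomorphic to $P$.
\end{cor}

\begin{proof}
The pedigree $P$ is trimmed. It has no plain individual, so it admits no exchange. A
nonempty set of individuals that no arc enters contains a founder, so at least three
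arcs leave it. Hence $P$ admits no twist.
\end{proof}

The sites need not be chosen with the pedigrees in mind. Any sufficiently dense set of
markers will do, which is the counterpart of the small crossover probability assumed in
\cite{thatte13}.

\begin{cor}\label{cor-markers}
Fix $X$, $e$ and the parameters of Model RMI, with exponent $\nu\notin B_e$. There is
$\delta>0$ with the following property. For every finite set of sites that meets each
subinterval of $[0,\ell]$ of length $\delta$, inequivalent pedigrees with at most $e$
arcs give different distributions at those sites. Consequently, given independent
chromosomes observed at those sites, maximum likelihood over such pedigrees consistently
estimates the equivalence class.
\end{cor}

\begin{proof}
There are finitely many inequivalent pairs. By Theorem~\ref{thm-main}, each is separated
by some tuple of sites. The distributions depend continuously on the sites, so all nearby
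tuples separate it too. This gives $\delta$. Maximum likelihood is consistent over any
finite family of distinct distributions on a finite set.
\end{proof}

\section{Discussion and open questions}

We have shown that, for phased data and generic interference, trimming, twists and
exchanges account for every failure of identifiability among diploid pedigrees without
selfing. Three questions remain.

\medskip
\noindent{\em The Poisson model and other rational exponents:}
When $\nu=1$ we have $H_{\{1,2\}}=H_{\{1\}}H_{\{2\}}$, so $1\in B_e$ for $e\geq2$. We do
not know whether Theorem~\ref{thm-main} holds for Models R and RM of \cite{thatte13}.
Propositions~\ref{prop-treks} and \ref{prop-whitney} do not depend on the crossover
process. They reduce the question to whether the distribution determines the labelled
cube of a trimmed pedigree. The examples of \cite{gg17} indicate that a proof would have to use special
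properties of pedigrees. We have also not determined which other rational numbers belong
to $B_e$.

\medskip
\noindent{\em Unphased genotypes, selfing and haploid pedigrees:}
Theorem~\ref{thm-cube} applies in all three settings, since it allows arbitrary labels.
In each of them, the identifiability problem for irrational exponents is therefore purely
combinatorial. It would be useful to know the corresponding lists of operations.

\medskip
\noindent{\em The amount of data:}
Our argument uses very many sites and rare configurations of chiasmata. It gives no
useful bound on the number of chromosomes needed in Corollary~\ref{cor-markers}. We do not
know how much of the equivalence class can be recovered from a genome of realistic length.

\section*{Nomenclature}
\begin{tabular}{ll}
$X$ & the set of extant sequences\\
$x$, $x^u$ & an inheritance vector; the same with coordinate $u$ changed\\
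$f_{ab}$ & the indicator that the lineages of $a$ and $b$ meet\\
$\tau$ & a trek\\
$W(K,g)$ & the arcs on paths from $K$ that end with $g$\\
$\varphi$, $\nu$ & the spacing density of chiasmata and its exponent\\
$\Sigma$, $\mu$ & the alphabet and the substitution probability\\
$\pi_x$ & the distribution of a character given $x$\\
$b_S$, $H_S$ & chiasma probabilities and their rescaled limits\\
$B_e$ & the excluded exponents for trims with at most $e$ arcs
\end{tabular}

\end{document}
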